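# QUASI INTERIOR-TYPE SOLUTION SETS IN SET-VALUED OPTIMIZATION AND THE PROJECTIVE HIERARCHY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets occur as sets of qi-efficient solutions for continuous, compact-valued functions on a compact metric space. The image space is a separable Banach space, ordered by any closed, pointed, convex cone with empty interior and nonempty quasi interior. The solution sets are exactly the nonempty $\mathbf\Sigma^1_2$ sets and the $\mathbf\Pi^1_3$ sets that contain a Cantor set. Consequently, no Borel family of scalar problems describes them in general. The solution set of the Lagrange dual of such a problem, with one continuous scalar equality constraint, is $\mathbf\Sigma^1_5$ and can be $\mathbf\Sigma^1_5$-complete. For cone-convex objective functions the primal solution set is analytic, and in $\ell^2$ this is optimal. Finally, Lebesgue measurability of the solution sets of all compact-valued Lipschitz problems from $[0,1]$ to $\ell^2$ is equiconsistent with an inaccessible cardinal.

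*2020 Mathematics Subject Classification.* 49J53, 90C48, 49N15, 03E15.

*Key words and phrases.* Set-valued optimization, set criterion, quasi interior, Lagrange duality, projective sets.

## 1. Introduction

Let $X$ be a compact metric space and let $Y$ be a separable Banach space ordered by a closed, pointed, convex cone $K$. Consider the problem

$$(P)\qquad \min_{x\in X}F(x),$$

where $F$ has nonempty compact values in $Y$ and is continuous for the Hausdorff metric. Under the **set criterion** of D. Kuroiwa [13], the values of $F$ are compared as whole sets. When $\operatorname{int}K\neq\emptyset$, a point $\bar x$ is a weak solution if no $x$ satisfies $F(\bar x)\subseteq F(x)+\operatorname{int}K$. E. Hernández and L. Rodríguez-Marín [7], [8] developed scalarization and Lagrange duality for weak solutions. These solutions are known to form a nonempty closed set; see [18, Theorem 4.7] for a recent version.

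The positive cones of $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$, have empty interior. To cover such cones, A. Grad [4] replaced $\operatorname{int}K$ by the quasi interior $\operatorname{qi}K$, and introduced qi-efficient solutions, a qi-subdifferential and a Lagrange dual problem. For the **vector criterion**, the same replacement was studied by S. M. Grad and E. L. Pop [5] and by C. Gutiérrez [6]. C. Zălinescu [17] showed that the sum rule for interiors does not survive it. These works concern optimality conditions, duality and calculus rules.

In this article we ask **which subsets of $X$ are sets of qi-efficient solutions**. The question appears not to have been considered. We answer it for every such cone with $\operatorname{qi}K\ne\emptyset$, and the answer depends only on whether $\operatorname{int}K$ is empty. When it is, the primal solution sets reach the third level of the projective hierarchy and the dual ones reach the fifth. Sets from analysis lying exactly at the second level were found by H. Becker, S. Kahane and A. Louveau [1] and, in convexity, by R. Kaufman [10]; see also A. S. Kechris [11, Section 37]. We know of no earlier example from optimization at the fifth level.

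Section 2 collects the facts we need about cones and projective sets. In the rest of this overview we assume $\operatorname{int}K=\emptyset\ne\operatorname{qi}K$.

Section 3 shows that the set relations of [4] are $\mathbf\Pi^1_2$-complete on compact sets.

Section 4 contains the main theorem: the solution sets of $(P)$ are exactly the nonempty $\mathbf\Sigma^1_2$ sets and the $\mathbf\Pi^1_3$ sets containing a Cantor set. This holds for each of the four efficiency notions of [4], and it rules out a general Borel scalarization. We also show that a qi-subdifferential can be $\mathbf\Pi^1_3$-complete, and that $K$-convex problems have analytic solution sets.

In Section 5 we add one scalar equality constraint. The set of dual solutions is then $\mathbf\Sigma^1_5$, and it is $\mathbf\Sigma^1_5$-complete for a suitable nonconvex problem.

Section 6 gives two applications in $\ell^2$. The analytic bound for convex problems is attained with two variables. For Lipschitz problems in one variable, measurability of the solution set cannot be proved in ZFC, provided ZFC is consistent.

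## 2. Preliminaries

The standing hypotheses of the article are:

$$\begin{cases}Y\neq\{0\}\text{ is a real separable Banach space;}\\ K\subset Y\text{ is a closed, pointed, convex cone;}\\ Q:=\operatorname{qi}K=\{k\in K:\operatorname{cl}\operatorname{cone}(K-k)=Y\}\neq\emptyset.\end{cases}\tag{2.1}$$

Let $K^+$ be the dual cone. The separation theorem gives (compare [4, Theorem 2.2])

$$Q=\{y\in Y:\langle y^*,y\rangle>0\text{ for all }y^*\in K^+\setminus\{0\}\}.\tag{2.2}$$

Thus $0\notin Q$ and $Q+K=Q$. If $\operatorname{int}K\ne\emptyset$, then $Q=\operatorname{int}K$.

Fix $e\in Q$, scaled so that some functional of norm one in $K^+$ takes the value $1$ at $e$. For integers $m\ge1$ put

$$\psi_m(y):=\min\{\langle y^*,y\rangle: y^*\in K^+,\ \langle y^*,e\rangle=1,\ \|y^*\|\le m\}.$$

The minimum is attained by weak\* compactness. The functions $\psi_1\ge\psi_2\ge\cdots$ are continuous, positively homogeneous and increasing with respect to $K$. By (2.2),

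$$Q=\{y\in Y:\psi_m(y)>0\text{ for all }m\}.\tag{2.3}$$

In particular $Q$ is a $G_\delta$ set, a classical fact (see R. R. Phelps [14]).

The first statement below is a case of the description of compactly epi-Lipschitzian convex sets by J. M. Borwein, Y. Lucet and B. Mordukhovich [3]. We include a short proof.

**Lemma 2.1.** *Let $\operatorname{int}K=\emptyset$. Then:*

(a) *$K+S$ is closed and nowhere dense for every compact $S\subset Y$.*

(b) *$K\setminus Q$ is dense in $K$.*

*Proof.* (a) Closedness is clear. Let $\mathbb B$ be the open unit ball, and suppose, after translating $S$, that $2r\mathbb B\subseteq K+S$ with $r>0$. Since $e\in Q$, the increasing open sets $K-ne+r\mathbb B$ cover $Y$. One of them contains $S$, and hence $2r\mathbb B$. Taking infima of $y^*\in K^+$ gives $n\langle y^*,e\rangle\ge r\|y^*\|$. Therefore $ne+r\mathbb B\subseteq K$, a contradiction.

(b) By the Bishop–Phelps theorem [2], the support points of $K$ are dense in its boundary, which is $K$. They do not belong to $Q$. □

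We write $\Delta:=\{0,1\}^{\mathbb N}$. A **Cantor set** is a homeomorphic copy of $\Delta$. A **zero-dimensional compactum** is a nonempty compact space that embeds in $\Delta$.

**Lemma 2.2.** *Let $\operatorname{int}K=\emptyset$, let $S\subset Y$ be compact, and let $U$ be a zero-dimensional compactum. There is a continuous $\tau:U\to Y$ such that, for all $u,u',u''\in U$ with $u'\neq u$,*

$$\pm(\tau(u')-\tau(u))\notin K+S,\qquad \pm(\tau(u')+\tau(u'')-2\tau(u))\notin K+S.\tag{2.4}$$

*Proof.* The set $N:=(K+S)\cup(-K-S)$ is closed and nowhere dense. Hence the conditions $y'-y\notin N$, $2(y'-y)\notin N$ and $y'+y''-2y\notin N$ define dense open subsets of $Y^2$ or $Y^3$. The Mycielski–Kuratowski theorem [11, 19.1] provides a Cantor set in $Y$ whose tuples of distinct points satisfy these conditions. Let $\tau$ embed $U$ in this set. □

In a Polish space, $\mathbf\Sigma^1_1$ denotes the analytic sets, $\mathbf\Pi^1_n$ the complements of $\mathbf\Sigma^1_n$ sets, and $\mathbf\Sigma^1_{n+1}$ the projections of $\mathbf\Pi^1_n$ sets. We use the following facts from [11, Sections 14 and 37].

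- These classes are stable under continuous preimages, countable unions and countable intersections. The class $\mathbf\Sigma^1_n$ is also stable under projections.
- Every $\mathbf\Sigma^1_{n+1}$ subset of $Z$ is the projection of a $\mathbf\Pi^1_n$ subset of $Z\times\Delta$. Every analytic subset of $Z$ is the projection of a $G_\delta$ subset of $Z\times\Delta$.
- In $\Delta$ one has $\mathbf\Sigma^1_n\ne\mathbf\Pi^1_n$.

A set in one of these classes is **complete** if every subset of $\Delta$ in that class is a continuous preimage of it. Complete sets exist in $\Delta$. They belong neither to the dual class nor to any lower class.

## 3. The set relations defined by the quasi interior

Let $\mathcal P_c(Y)$ be the Polish space of nonempty compact subsets of $Y$, with the Hausdorff metric. Continuity and Lipschitz continuity of set-valued functions refer to this metric. If $V$ is a nonempty compact metric space and $f:Z\times V\to Y$ is continuous, then $z\mapsto f(z,V)$ is continuous. This gives the continuity of the functions constructed below.

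**Definition 3.1** (D. Kuroiwa [13], A. Grad [4]). *For $A,B\in\mathcal P_c(Y)$ we write:*

(a) *$A\le^lB$ if $B\subseteq A+K$;*

(b) *$A\prec B$ if $B\subseteq A+Q$.*

The relation $\prec$ is denoted by $\trianglelefteq^l_{\operatorname{qi}K}$ in [4]. The other relation of that paper, $A\trianglelefteq^u_{\operatorname{qi}K}B$, means $-B\prec-A$.

The relation $\le^l$ is a closed preorder, because $K$ is closed and the sets are compact. Each of $A\le^lB\prec D$ and $A\prec B\le^lD$ implies $A\prec D$. By (2.2),

$$A\prec B\ \Longrightarrow\ \min y^*(A)<\min y^*(B)\quad\text{for all }y^*\in K^+\setminus\{0\}.\tag{3.1}$$

In particular, $\prec$ is transitive and irreflexive.

The next lemma adapts a classical construction of W. Hurewicz (compare [11, 21.18]).

**Lemma 3.2.** *Let $\operatorname{int}K=\emptyset$, and let $G$ be a $G_\delta$ subset of a zero-dimensional compactum $Z$. There is a continuous $\varphi:Z\to K$ such that $\varphi^{-1}(Q)=G$ and $\varphi(z)-te\notin K$ for all $z\in Z$ and $t>0$.*

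*Proof.* For each binary word $w$ of length $n\geq0$ we choose $y_w\in K\setminus Q$ and a closed ball $D_w$ with center $y_w$ and radius in $(0,2^{-n}]$, such that

$$D_{w0}\cup D_{w1}\subseteq D_w,\quad y_{w0}=y_w,\quad D_w\cap(K+2^{-n}e)=\emptyset,\quad \psi_{n+1}>0\text{ on }D_{w1}.$$

Start with $y_\emptyset=0$. Given $D_w$, the open set $\operatorname{int}D_w\cap\{\psi_{n+1}>0\}$ contains $y_w+\varepsilon e\in K$ for small $\varepsilon>0$. By Lemma 2.1 (b) it contains a point $y_{w1}\in K\setminus Q$. The sets $K+te$, $t>0$, are closed subsets of $Q$, so sufficiently small balls meet all the requirements.

Define $h(\omega):=\lim_ny_{\omega|n}$ for $\omega\in\Delta$. The function $h:\Delta\to K$ is continuous, and its range misses $K+te$ for every $t>0$. If $\omega$ has finitely many ones, then $h(\omega)$ is some $y_w$ and lies outside $Q$. Otherwise $\psi_n(h(\omega))>0$ for infinitely many $n$, hence for all $n$, and $h(\omega)\in Q$.

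The set of sequences with infinitely many ones is $G_\delta$-complete [11, 23.A]. So $G$ is its preimage under a continuous $f:Z\to\Delta$. Take $\varphi:=h\circ f$. □

**Proposition 3.3.** *Let $\operatorname{int}K=\emptyset$, let $Z$ and $U$ be zero-dimensional compacta, and let $R\subseteq Z$ be $\mathbf\Pi^1_2$. There are continuous functions $\varphi:Z\times\Delta^2\to K$ and $b:U\to Y$ with the following properties:*

(a) *$z\in R$ if and only if for every $s\in\Delta$ there is $v\in\Delta$ with $\varphi(z,s,v)\in Q$.*

(b) *$\varphi(z,s,v)-te\notin K$ whenever $t>0$.*

(c) *If $b(u)\in b(u')-\alpha\varphi(z,s,v)+te+K$ with $\alpha\in[0,1]$ and $t\ge-1$, then $u=u'$.*

*Proof.* There is a $G_\delta$ set $G\subseteq Z\times\Delta^2$ such that $z\in R$ is equivalent to $\forall s\,\exists v\ (z,s,v)\in G$. Lemma 3.2 gives (a) and (b). For (c), let $b$ be the function of Lemma 2.2 for $S:=-e-[0,1]\cdot\varphi(Z\times\Delta^2)$. □

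**Theorem 3.4.** *The relation $\prec$ is a $\mathbf\Pi^1_2$ subset of $\mathcal P_c(Y)^2$. Moreover:*

(a) *If $\operatorname{int}K\neq\emptyset$, it is open.*

(b) *If $\operatorname{int}K=\emptyset$, it is $\mathbf\Pi^1_2$-complete. More precisely, for every $\mathbf\Pi^1_2$ subset $R$ of a zero-dimensional compactum $Z$, there are $B\in\mathcal P_c(Y)$ and a continuous function $z\mapsto A_z\in\mathcal P_c(Y)$ with $R=\{z:A_z\prec B\}$.*

*Proof.* The relation $A\prec B$ reads $\forall y\,\exists a\,[\,y\notin B\text{ or }(a\in A\text{ and }y-a\in Q)\,]$. The condition in brackets is Borel.

(a) The open sets $A+\varepsilon e+Q$ increase to $A+Q$ as $\varepsilon\downarrow0$. If $A\prec B$, one of them contains $B$. Since $\varepsilon e\in\operatorname{int}K$, the relation persists under small perturbations of $A$ and $B$.

(b) Apply Proposition 3.3 with $U=\Delta$, and put

$$B:=b(\Delta),\qquad A_z:=\{b(s)-\varphi(z,s,v):s,v\in\Delta\}.$$

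By property (c), $b(s)\in A_z+Q$ holds exactly when $\varphi(z,s,v)\in Q$ for some $v$. Now use property (a). □

## 4. qi-efficient solutions and qi-subgradients

In addition to (2.1), this section uses the framework

$$\begin{cases}(X,d)\text{ is a nonempty compact metric space;}\\ F:X\to\mathcal P_c(Y)\text{ is continuous.}\end{cases}\tag{4.1}$$

To match the setting of [4], embed $X$ in a Banach space and put $F=\emptyset$ outside $X$. Since $\prec$ is transitive and irreflexive, the set of **qi-efficient solutions** to $(P)$ in the sense of [4, Definition 5.1] is

$$\operatorname{Eff}F:=\{\bar x\in X:\text{no }x\in X\text{ satisfies }F(x)\prec F(\bar x)\}.$$

This corresponds to l-Min$_{\rm qi}$-efficiency in [4, Definition 3.5]. Reversing $\prec$ gives the l-Max$_{\rm qi}$ solutions. The u-Max$_{\rm qi}$ and u-Min$_{\rm qi}$ solutions for $F$ are, respectively, the l-Min$_{\rm qi}$ and l-Max$_{\rm qi}$ solutions for $-F$.

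We write $x\preceq x'$ if $F(x)\le^lF(x')$. This is a closed preorder on $X$.

### 4.1. The Possible Solution Sets

**Theorem 4.1.** *Let $\operatorname{int}K=\emptyset$ and $E\subseteq X$. The following statements are equivalent:*

(a) *$E=\operatorname{Eff}F$ for some continuous $F:X\to\mathcal P_c(Y)$.*

(b) *$E=\operatorname{Eff}F$ for some Lipschitz $F:X\to\mathcal P_c(Y)$.*

(c) *$E$ is a nonempty $\mathbf\Sigma^1_2$ set, or $E$ is a $\mathbf\Pi^1_3$ set containing a Cantor set.*

*The same equivalence holds for the l-Max$_{\rm qi}$, u-Min$_{\rm qi}$ and u-Max$_{\rm qi}$ solutions.*

*Proof.* It suffices to treat l-Min$_{\rm qi}$ and l-Max$_{\rm qi}$. The implication (b)⇒(a) is trivial.

(a)⇒(c). By Theorem 3.4, $X\setminus E$ is the projection of a $\mathbf\Pi^1_2$ set, so $E$ is $\mathbf\Pi^1_3$. Let

$$X_0:=\{x\in X:\ x'\preceq x\text{ implies }x\preceq x'\}.$$

By compactness every $\preceq$-chain has a lower bound. Zorn's lemma then shows that each point of $X$ lies above a point of $X_0$. Also $X_0\subseteq E$, since $F(x')\prec F(x)$ with $x\in X_0$ would give $F(x')\prec F(x')$.

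The complement of $X_0$ is a projection of the $\sigma$-compact set $\{(x',x):x'\preceq x,\ x\not\preceq x'\}$. Hence $X_0$ is a nonempty $G_\delta$ set. If it is uncountable, it contains a Cantor set. If it is countable, then

$$X\setminus E=\bigcup_{x'\in X_0}\{x:F(x')\prec F(x)\}$$

is $\mathbf\Pi^1_2$, so $E$ is $\mathbf\Sigma^1_2$. For l-Max$_{\rm qi}$, reverse both relations.

(c)⇒(b). We rescale $d$ so that $d\le1$, and proceed in three steps.

*Step 1: dense sets of witnesses.* There are a zero-dimensional compactum $P\subseteq E$ and a $\mathbf\Pi^1_2$ set $R\subseteq X\times P$ whose sections satisfy

$$R_x=\emptyset\ \text{ for }x\in E,\qquad R_x\text{ is dense in }P\ \text{ for }x\notin E.\tag{4.2}$$

If $E$ is nonempty and $\mathbf\Sigma^1_2$, take a singleton $P\subseteq E$ and $R:=(X\setminus E)\times P$. Otherwise take a Cantor set $P\subseteq E$ and identify it with $\Delta$. Write $X\setminus E$ as the projection of a $\mathbf\Pi^1_2$ set $R'\subseteq X\times\Delta$. Declare $(x,p)\in R$ if $(x,p')\in R'$ for some sequence $p'$ obtained by deleting finitely many initial terms of $p$. Then $R$ is a countable union of $\mathbf\Pi^1_2$ sets, and (4.2) holds.

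Put $\delta(x):=d(x,P)$. For $x\notin E$ we have $\delta(x)>0$, so (4.2) gives

$$\text{a point }q\in R_x\text{ with }d(x,q)<2\delta(x).\tag{4.3}$$

Let $\pi:\Delta\to X$ be a continuous surjection. We apply Proposition 3.3 to the set $\{(c,p)\in\Delta\times P:(\pi c,p)\in R\}$, with $U=\Delta^2$ in Step 2 and $U=\Delta\times P\times\Delta$ in Step 3. Thus

$$(\pi c,p)\in R\iff\forall s\ \exists v\ \ \varphi(c,p,s,v)\in Q.\tag{4.4}$$

Below, $c,s,v$ range over $\Delta$ and $p$ ranges over $P$.

*Step 2: l-Min$_{\rm qi}$ solutions.* Define the compact-valued Lipschitz function

$$F(x):=\big\{b(c,s)+d(x,\pi c)e\big\}_{c,s}\ \cup\ \big\{b(c,s)-\varphi(c,p,s,v)+(d(x,p)+2\delta(x))e\big\}_{c,p,s,v}.$$

Let $x\notin E$ and take $q$ from (4.3). We show that $F(q)\prec F(x)$. A point of the second kind in $F(x)$ exceeds the point of $F(q)$ with the same indices by

$$\big(d(x,p)+2\delta(x)-d(q,p)\big)e\in Q.$$

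A point of the first kind exceeds $b(c,s)-\varphi(c,q,s,v)\in F(q)$ by

$$\varphi(c,q,s,v)+d(x,\pi c)e.$$

If $\pi c\ne x$, this vector is in $Q$ for every $v$. If $\pi c=x$, it is in $Q$ for some $v$, by (4.4). Hence $x\notin\operatorname{Eff}F$.

Now let $x\in E$, and suppose that $F(x')\prec F(x)$. Fix $c$ with $\pi c=x$. For every $s$ we have $b(c,s)\in F(x)$, so $b(c,s)\in a+Q$ for some $a\in F(x')$. By Proposition 3.3 (c), the point $a$ has the same indices $c,s$. It is not of the first kind, because $-te\notin Q$ for $t\geq0$. So there are $p,v$ with

$$\varphi(c,p,s,v)-\big(d(x',p)+2\delta(x')\big)e\in Q.$$

By Proposition 3.3 (b) the coefficient of $e$ vanishes. Hence $x'=p\in P$ and $\varphi(c,x',s,v)\in Q$. As $s$ was arbitrary, (4.4) gives $x'\in R_x$, contradicting (4.2). Therefore $\operatorname{Eff}F=E$.

*Step 3: l-Max$_{\rm qi}$ solutions.* Put

$$\rho(x,c,p):=\max\{d(x,p)-2\delta(x),0\}-\delta(x)\,d(x,\pi c)\ \ge-1,$$

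$$F(x):=\big\{b(c,p,s)-\delta(x)\varphi(c,p,s,v)+\rho(x,c,p)e\big\}_{c,p,s,v}.$$

Again $F$ is compact-valued and Lipschitz. For $q\in P$ we have $F(q)=\{b(c,p,s)+d(q,p)e\}_{c,p,s}$. A point of $F(q)$ exceeds the point of $F(x)$ with indices $c,p,s,v$ by

$$\delta(x)\varphi(c,p,s,v)+\big(d(q,p)-\rho(x,c,p)\big)e.\tag{4.5}$$

If $d(x,q)\le2\delta(x)$, the coefficient of $e$ is nonnegative by the triangle inequality. So for every $x\in X$ there is $q\in P$ with $F(x)\le^lF(q)$.

Let $x\notin E$ and take $q$ from (4.3). The coefficient of $e$ in (4.5) is positive unless $p=q$ and $\pi c=x$. In that case (4.4) supplies a $v$ for which (4.5) lies in $Q$. Thus $F(x)\prec F(q)$, and $x$ is not a solution.

Let $x\in E$, and suppose that $F(x)\prec F(x')$. Then $F(x)\prec F(q)$ for some $q\in P$. Fix $c$ with $\pi c=x$. For every $s$ we have $b(c,q,s)\in F(q)$, so Proposition 3.3 (c) gives a $v$ with

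$$\delta(x)\varphi(c,q,s,v)-\rho(x,c,q)e\in Q.$$

Here $\rho(x,c,q)\ge0$, whence $\varphi(c,q,s,v)\in Q$. So $q\in R_x$, contradicting (4.2). □

**Corollary 4.2.** *Let $\operatorname{int}K=\emptyset$. There is a Lipschitz $F:[0,1]\to\mathcal P_c(Y)$ such that $\operatorname{Eff}F$ is $\mathbf\Pi^1_3$-complete. For this $F$, no Polish space $\Lambda$ and Borel function $f:\Lambda\times[0,1]\to[-\infty,+\infty]$ satisfy*

$$\operatorname{Eff}F=\bigcup_{\lambda\in\Lambda}\operatorname{argmin}f(\lambda,\cdot).\tag{4.6}$$

*Proof.* Apply Theorem 4.1 to the union of $[2/3,1]$ and a $\mathbf\Pi^1_3$-complete subset of $[0,1/3]$. The right-hand side of (4.6) is defined by $\exists\lambda\,\forall x'\ f(\lambda,x)\le f(\lambda,x')$, so it is always $\mathbf\Sigma^1_2$. □

**Remark 4.3.** Suppose that $\operatorname{int}K\ne\emptyset$. Then $\operatorname{Eff}F$ is nonempty by (3.1) and closed by Theorem 3.4 (a). Every nonempty closed $E$ occurs, with $F(x)=\{d(x,E)e\}$. Also, (4.6) holds with $\Lambda=X$ and $f(\lambda,x)=\inf\{t:F(\lambda)+te\subseteq F(x)+K\}$, a scalarization of the kind used in [7]. Corollary 4.2 shows that no Borel substitute for it exists when the interior is empty.

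**Remark 4.4.** Both the quasi interior and the set criterion are needed to reach the third level. The solutions with respect to $\le^l$ form the $G_\delta$ set $X_0$. The solutions under the vector criterion form the set $\{x:F(x)\not\subseteq F(X)+Q\}$, which is $\mathbf\Sigma^1_2$, and is $\mathbf\Pi^1_1$ if $F$ is single-valued.

### 4.2. qi-Subdifferentials

Let $X\subset\mathbb R$, and identify $\mathcal L(\mathbb R,Y)$ with $Y$. By [4, Definition 4.3 and Proposition 3.7], $T\in\partial_{\operatorname{qi}K}F(\bar x)$ means that $\bar x$ is qi-efficient for $x\mapsto F(x)-xT$. By Theorem 3.4, the qi-subdifferential is a $\mathbf\Pi^1_3$ subset of $Y$.

**Proposition 4.5.** *Let $\operatorname{int}K=\emptyset$. There are a compact $X\subset\mathbb R$ containing $0$ and a continuous $F:X\to\mathcal P_c(Y)$ such that $\partial_{\operatorname{qi}K}F(0)$ is $\mathbf\Pi^1_3$-complete.*

*Proof.* Let $H\subset\Delta$ be $\mathbf\Pi^1_3$-complete. Write $\Delta\setminus H=\{c:\exists k\ (c,k)\in R\}$ with $R\subseteq\Delta^2$ in $\mathbf\Pi^1_2$. Take $A_{c,k}$ and $B$ from Theorem 3.4 (b). Take $\tau:\Delta\to Y$ from Lemma 2.2 for $S:=[0,1]\cdot(\bigcup_{c,k}A_{c,k}-B)$. Choose an embedding $\xi:\Delta^2\to[1,2]$, and on $X:=\{0\}\cup\xi(\Delta^2)$ define

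$$F(0):=B,\qquad F(\xi(c,k)):=A_{c,k}+\xi(c,k)\tau(c).$$

Let $x=\xi(c',k)$. The relation $F(x)-x\tau(c)\prec B$ implies $\tau(c)-\tau(c')\in K+S$, so $c'=c$. For $c'=c$ it is equivalent to $(c,k)\in R$. Hence $\tau^{-1}(\partial_{\operatorname{qi}K}F(0))=H$. □

### 4.3. Convex Problems

Let $X$ be a compact convex subset of a Banach space. The function $F$ is **$K$-convex** if the set $\operatorname{epi}F:=\{(x,y):y\in F(x)+K\}$ is convex. Under (4.1) this set is closed. Convexity of this kind is assumed in the strong duality theorem of [4].

**Theorem 4.6.** *Let $X$ be a compact convex subset of a Banach space, and let $F:X\to\mathcal P_c(Y)$ be continuous and $K$-convex. Then $\operatorname{Eff}F$ is analytic, and hence universally measurable.*

*Proof.* Let $(O_j)$ be a countable base of $Y$. For $m,n\ge1$ the set

$$J_{m,n}:=\{(x,y)\in X\times Y:\text{some }a\in F(x)\text{ satisfies }y-a\in K,\ \psi_m(y-a)\ge1/n\}$$

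is closed. Denote its sections by $J_{m,n}(x)$. Call a pair $(\bar x,D)\in X\times\mathcal P_c(Y)$ *$m$-reducible* if there are $j,n$ and $x\preceq\bar x$ with

$$\emptyset\ne D\cap O_j\subseteq J_{m,n}(x).$$

The condition $D\cap O_j\neq\emptyset$ is open. The conditions $x\preceq\bar x$ and $D\cap O_j\subseteq J_{m,n}(x)$ are closed in $(x,\bar x,D)$, and $x$ ranges over a compact space. So the $m$-reducible pairs form a Borel set. It therefore suffices to prove that

$$\bar x\notin\operatorname{Eff}F\iff(\bar x,D)\text{ is }m\text{-reducible for all }m\text{ and all }D\in\mathcal P_c(Y)\text{ with }D\subseteq F(\bar x).\tag{4.7}$$

If $F(x)\prec F(\bar x)$, then for each $m$ the closed sets $J_{m,n}(x)$, $n\ge1$, cover $D$. Baire's theorem gives $m$-reducibility.

For the converse we use an exhaustion argument familiar from the theory of $\sigma$-ideals of compact sets [12]. Fix $m$. Call a set *small* if it is covered by countably many sets $J_{m,n}(x)$ with $n\geq1$ and $x\preceq\bar x$. Let $O$ be the union of those $O_j$ for which $F(\bar x)\cap O_j$ is small. Then $F(\bar x)\cap O$ is small.

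If $D:=F(\bar x)\setminus O$ were nonempty, reducibility would give a $j$ with $D\cap O_j$ nonempty and small. Then $F(\bar x)\cap O_j$ would be small, so $O_j\subseteq O$, a contradiction. Thus $F(\bar x)$ is small.

Collecting these covers for all $m$, we get a sequence $(x_i,m_i)_{i\ge1}$ with $x_i\preceq\bar x$ and the following property. For every $m$ and every $y\in F(\bar x)$, there is an $i$ with $m_i=m$ and $y\in\bigcup_nJ_{m,n}(x_i)$. Put $x:=\sum_i2^{-i}x_i\in X$.

Given $y\in F(\bar x)$, choose $a_i\in F(x_i)$ with $y-a_i\in K$, and with $\psi_{m_i}(y-a_i)>0$ whenever this is possible. The $a_i$ are bounded and $\operatorname{epi}F$ is closed and convex. Hence $a:=\sum_i2^{-i}a_i\in F(x)+K$. For every $m$, a suitable $i$ gives

$$\psi_m(y-a)\ge2^{-i}\psi_m(y-a_i)>0.$$

By (2.3), $y\in a+Q\subseteq F(x)+Q$. So $F(x)\prec F(\bar x)$, which proves (4.7). □

## 5. The set-valued Lagrange dual problem

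Assume (2.1) and (4.1), and let $g:X\to\mathbb R$ be continuous. We consider

$$(CP)\qquad \underset{g(x)=0}{\text{l-Min}_{\rm qi}}\ F(x).$$

This is the problem of [4, Subsection 5.2] with constraint space $\mathbb R$, constraint cone $\{0\}$ and a single-valued constraint function. For $T\in Y=\mathcal L(\mathbb R,Y)$ put $L_T(x):=F(x)-g(x)T$. The family of dual feasible values is

$$\mathcal V:=\{L_T(x):T\in Y,\ x\in\operatorname{Eff}L_T\}.$$

In this setting [4, Definition 5.6] takes the following form.

**Definition 5.1.** *An element $T\in Y$ is a **qi-efficient solution to the dual problem** if there is $x\in\operatorname{Eff}L_T$ such that no $V\in\mathcal V$ satisfies $L_T(x)\prec V$. The set of these elements is denoted by $\operatorname{Sol}(F,g)$.*

**Theorem 5.2.** *The set $\operatorname{Sol}(F,g)$ is $\mathbf\Sigma^1_5$. Moreover:*

(a) *If $\operatorname{int}K\ne\emptyset$, it is closed.*

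(b) *If $\operatorname{int}K=\emptyset$, there are a compact $X\subset\mathbb R$ and continuous functions $F:X\to\mathcal P_c(Y)$ and $g:X\to\{-1,0,1\}$ such that $(CP)$ is feasible and $\operatorname{Sol}(F,g)$ is $\mathbf\Sigma^1_5$-complete.*

*Proof.* By Theorem 3.4, the set $\mathcal A:=\{(T,x):x\in\operatorname{Eff}L_T\}$ is $\mathbf\Pi^1_3$. The set

$$\mathcal B:=\{(T,x):L_T(x)\prec L_{T'}(x')\text{ for some }(T',x')\in\mathcal A\}$$

is then $\mathbf\Sigma^1_4$. So $\mathcal A\setminus\mathcal B$ is $\mathbf\Pi^1_4$, and its projection $\operatorname{Sol}(F,g)$ is $\mathbf\Sigma^1_5$.

(a) Here $\mathcal A$ is closed and $\mathcal B$ is open, and we project along the compact space $X$.

(b) Let $H\subset\Delta$ be $\mathbf\Sigma^1_5$-complete. Choose a $\mathbf\Pi^1_2$ set $R\subseteq\Delta^4$ with

$$c\in H\iff\exists r\ \forall j\ \exists k\ \ (c,r,j,k)\in R.\tag{5.1}$$

We construct a problem and a continuous $\tau:\Delta\to Y$ with $\tau^{-1}(\operatorname{Sol}(F,g))=H$. The symbol $*$ denotes an additional isolated point.

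*Step 1: the values on the feasible set.* Apply Proposition 3.3 to $R$, with $U:=(\Delta^3\times\Delta)\sqcup\{*\}$. For $w\in\Delta^3$ and $k\in\Delta$ put

$$A_w:=\{b(w,s):s\in\Delta\},\qquad A_{w,k}:=\{b(w,s)-\varphi(w,k,s,v):s,v\in\Delta\}\cup\{b(*)\}.$$

This defines a continuous function $A$ on $\Lambda:=\Delta^3\sqcup\Delta^4$. By Proposition 3.3 (c), $b(*)\notin A_\lambda+Q$ for all $\lambda\in\Lambda$. So every $(w,k)$ belongs to $\operatorname{Eff}A$. By Proposition 3.3 (a) and (c), $A_\lambda\prec A_w$ holds exactly when $\lambda=(w,k)\in R$ for some $k$. Hence

$$w\notin\operatorname{Eff}A\iff\exists k\ (w,k)\in R.\tag{5.2}$$

*Step 2: the candidates for optimal dual values.* For $c,r\in\Delta$ put

$$V_{c,r}:=\Big(\bigcup_{j\in\Delta}A_{(c,r,j)}\Big)-e,\qquad V_{c,*}:=\Big(\bigcup_{\lambda\in\Lambda}A_\lambda\Big)-e.$$

From now on $r$ ranges over $\Delta_*:=\Delta\sqcup\{*\}$. Let $M$ be the union of all $A_\lambda$ and all $V_{c,r}$; it is compact. By Lemma 2.1 there is $z\in Y$ with $\pm z\notin K+M-M$. Define

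$$W_{c,r}:=V_{c,r}\cup(M+z)\cup(M-z).$$

The set $M$ does not meet $M\pm z+K$, so $W_{c,r}\prec A_\lambda$ is equivalent to $V_{c,r}\prec A_\lambda$. Using Proposition 3.3 (c) with $t=-1$, and the fact that $b(*)\in A_{w,k}$, we obtain

$$W_{c,r}\prec A_\lambda\iff r=*\ \text{ or }\ \lambda=(c,r,j)\in\Delta^3\text{ for some }j.\tag{5.3}$$

For every $y^*\in Y^*$, the number $\min y^*(W_{c,r})=\min y^*(M)-|\langle y^*,z\rangle|$ does not depend on $(c,r)$. By (3.1) and (2.2),

$$W_{c,r}\prec W_{c',r'}+y\ \Longrightarrow\ y\in Q.\tag{5.4}$$

*Step 3: the problem.* Let $N:=M\cup(M+z)\cup(M-z)$ and $S:=N-N+[-2,2]e$. Take $\tau:\Delta\to Y$ from Lemma 2.2 for this $S$. The space

$$X:=\Lambda\sqcup\big(\{-1,1\}\times\Delta\times\Delta_*\big)$$

is a zero-dimensional compactum, so it embeds in $\mathbb R$. Define

$$F(\lambda):=A_\lambda,\quad g(\lambda):=0,\qquad F(\sigma,c,r):=W_{c,r}+\sigma\tau(c),\quad g(\sigma,c,r):=\sigma.$$

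Then

$$L_T(\lambda)=A_\lambda,\qquad L_T(\sigma,c,r)=W_{c,r}+\sigma(\tau(c)-T).$$

Each value of $L_T$ is a subset of $N$ translated by a vector, namely $0$ or $\sigma(\tau(c)-T)$, which we call its *shift*. For nonempty compact $D,D'\subseteq N$ we have

$$D+y\prec D'+y'\ \Longrightarrow\ y'-y\in K+N-N.\tag{5.5}$$

*Step 4: which candidates can be improved.* We prove that

$$\text{no }V\in\mathcal V\text{ satisfies }W_{c,r}\prec V\iff r\neq*\ \text{ and }\ \forall j\,\exists k\ (c,r,j,k)\in R.\tag{5.6}$$

Suppose that $W_{c,r}\prec L_T(\sigma,c',r')=W_{c',r'}+y$, where $y$ is the shift. Then $y\in Q$ by (5.4), and so

$$L_T(-\sigma,c',r')=W_{c',r'}-y\prec W_{c',r'}+y.$$

Thus $(\sigma,c',r')\notin\operatorname{Eff}L_T$. So only the dual feasible values arising from points of $\Lambda$ matter in (5.6).

If $\lambda\in\operatorname{Eff}L_T$ for some $T$, then clearly $\lambda\in\operatorname{Eff}A$. Conversely, Lemma 2.1 gives a $T$ with $\sigma T\notin K+S+\sigma\tau(\Delta)$ for both signs $\sigma$. For this $T$, (5.5) shows that $L_T(\sigma,c',r')\prec A_\lambda$ never holds. Hence $\operatorname{Eff}A\subseteq\operatorname{Eff}L_T$.

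The relevant members of $\mathcal V$ are therefore exactly the $A_\lambda$ with $\lambda\in\operatorname{Eff}A$. As $\operatorname{Eff}A\neq\emptyset$, (5.6) follows from (5.2) and (5.3).

*Step 5: the multiplier $T=\tau(c)$.* Fix $c\in\Delta$. We examine which points of $X$ can serve in Definition 5.1.

First, $L_T(1,c,*)=W_{c,*}\prec A_\lambda$ for all $\lambda$. So no point of $\Lambda$ lies in $\operatorname{Eff}L_T$.

Second, let $x=(\sigma,c',r)$ with $c'\ne c$, and put $T':=T-\sigma e$. Then $L_{T'}(x)=L_T(x)+e$. We claim that $x\in\operatorname{Eff}L_{T'}$. The shift of $L_{T'}(x)$ minus the shift of $L_{T'}(x'')$ equals

$$\begin{cases}\sigma(\tau(c')-\tau(c))+e&\text{if }x''\in\Lambda,\\ \sigma(\tau(c')-\tau(c''))&\text{if }x''=(\sigma,c'',r''),\\ \sigma(\tau(c')+\tau(c'')-2\tau(c))+2e&\text{if }x''=(-\sigma,c'',r'').\end{cases}$$

By (2.4) and (5.5), the relation $L_{T'}(x'')\prec L_{T'}(x)$ could hold only in the middle case with $c''=c'$. There the two shifts agree, and (5.4) excludes it. This proves the claim. So $L_T(x)\prec L_T(x)+e\in\mathcal V$, and $x$ cannot serve.

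Third, let $x=(\sigma,c,r)$, so that $L_T(x)=W_{c,r}$. By (5.4), no $W_{c,r'}$ precedes $W_{c,r}$. No $A_\lambda$ precedes it either, for otherwise $W_{c,*}\prec W_{c,r}$. By (2.4) and (5.5), neither does any $L_T(\sigma',c',r')$ with $c'\ne c$. Hence $x\in\operatorname{Eff}L_T$.

It follows that $\tau(c)\in\operatorname{Sol}(F,g)$ if and only if the left-hand side of (5.6) holds for some $r$. By (5.1) this means $c\in H$. □

**Remark 5.3.** The sufficient condition in [4, Theorem 5.5] asks for $x\in\operatorname{Eff}L_T$ with $g(x)=0$. It defines a $\mathbf\Sigma^1_4$ set of multipliers. Theorem 5.2 shows that, when $\operatorname{int}K=\emptyset$, no condition of that complexity is both necessary and sufficient for dual optimality in all problems $(CP)$.

## 6. Two applications in $\ell^2$

We now work in the following instance of (2.1):

$$\begin{cases}Y:=\ell^2=\ell^2(\mathbb N),\quad K:=\ell^2_+;\\ Q=\{y\in\ell^2:y_i>0\text{ for all }i\},\quad \operatorname{int}K=\emptyset.\end{cases}\tag{6.1}$$

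The first application shows that Theorem 4.6 is optimal.

**Theorem 6.1.** *Let $X\subset\mathbb R^n$ be compact and convex, and let $E\subseteq X$ be nonempty, convex and analytic. There is a $K$-convex Lipschitz function $F:X\to\mathcal P_c(\ell^2)$ with $\operatorname{Eff}F=E$.*

*Proof.* Let $U:=X\times\Delta$, and let $\gamma:U\to X$ be the projection. Choose a $G_\delta$ set $G\subseteq U$ with $\gamma(G)=E$. Write $U\setminus G=\bigcup_{m\geq1}U_m$ with $U_m$ closed. The function $\theta:=\sum_m2^{-m}\mathbf 1_{U_m}$ is upper semicontinuous, takes values in $[0,1]$, and vanishes exactly on $G$. Fix $x_0\in E$ and consider the compact set

$$\Omega:=\{(x_0,u,t):u\in U,\ 0\le t\le\theta(u)\}\ \cup\ \{(\gamma(u),u,0):u\in U\}.$$

We denote its points by $(\xi,u,t)$.

Let $(f_i)_{i\geq1}$ list a countable dense subset of the unit ball of $C(U)$, with each member repeated infinitely often. Put $\beta(u):=(2^{-i}f_i(u))_i$ and $\bar e:=(4^{-i})_i\in Q$. For a Borel probability measure $\mu$ on $\Omega$ set

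$$x_\mu:=\int\xi\,d\mu,\qquad y_\mu:=\int(\beta(u)-t\bar e)\,d\mu.$$

Both depend affinely and weak\*-to-norm continuously on $\mu$. Hence

$$F(x):=\{y_\mu+\|x-x_\mu\|\,\bar e:\ \mu\text{ a Borel probability measure on }\Omega\}$$

is compact-valued, Lipschitz and $K$-convex.

Let $x\in E$, and choose $u_0\in G$ with $\gamma(u_0)=x$. The Dirac measure at $(x,u_0,0)$ shows that $\beta(u_0)\in F(x)$. If $x\notin\operatorname{Eff}F$, then $\beta(u_0)-y_\nu-r\bar e\in Q$ for some $\nu$ and some $r\ge0$. The $i$-th coordinate gives

$$f_i(u_0)-\int f_i(u)\,d\nu\ge-2^{-i}.$$

By the choice of $(f_i)$, we get $f(u_0)\ge\int f(u)\,d\nu$ for all $f\in C(U)$. So $u=u_0$ holds $\nu$-almost everywhere. Since $\theta(u_0)=0$, also $t=0$ almost everywhere, and $y_\nu=\beta(u_0)$. Then $-r\bar e\in Q$, which is impossible. Thus $E\subseteq\operatorname{Eff}F$.

Let $x\in X\setminus E$. Given $\mu$, let $\nu$ be its image under the Borel map $(\xi,u,t)\mapsto(x_0,u,\theta(u))$. Then $y_\nu\in F(x_0)$ and

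$$y_\mu+\|x-x_\mu\|\bar e-y_\nu=\Big(\int(\theta(u)-t)\,d\mu+\|x-x_\mu\|\Big)\bar e.$$

Both terms of the coefficient are nonnegative. Suppose that both vanish. Then $x=x_\mu$, and $t=\theta(u)$ almost everywhere, which forces $\xi\in E$ almost everywhere.

The mean of a bounded random vector with values in a convex subset of $\mathbb R^n$ lies in that subset. (Otherwise a separating hyperplane through the mean carries the distribution, and one concludes by induction on $n$.) This gives $x\in E$, a contradiction. So the coefficient is positive for every $\mu$, and $F(x_0)\prec F(x)$. □

For example, let $X$ be the closed unit disc, and let $E$ be the union of the open disc and a $\mathbf\Sigma^1_1$-complete subset of the unit circle. We obtain a convex problem in two variables whose solution set is $\mathbf\Sigma^1_1$-complete, and hence not Borel.

The second application concerns the statement

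$$(M)\qquad\operatorname{Eff}F\text{ is Lebesgue measurable for every Lipschitz }F:[0,1]\to\mathcal P_c(\ell^2).$$

**Theorem 6.2.** *In ZFC, $(M)$ is equivalent to the Lebesgue measurability of all $\mathbf\Sigma^1_3$ subsets of $\mathbb R$. Consequently:*

(a) *$(M)$ is false under the axiom of constructibility.*

(b) *ZFC + $(M)$ is consistent if and only if ZFC + "there is an inaccessible cardinal" is consistent.*

*Proof.* Solution sets are $\mathbf\Pi^1_3$, so measurability of all $\mathbf\Sigma^1_3$ sets implies $(M)$. Conversely, assume $(M)$ and let $H\subseteq[0,1]$ be $\mathbf\Pi^1_3$. By Theorem 4.1, the union of $H$ with the ternary Cantor set is the solution set of a Lipschitz problem. It differs from $H$ by a null set, so $H$ is measurable. Translations, countable unions and complements give the equivalence.

(a) By K. Gödel's theorem, constructibility yields a nonmeasurable $\mathbf\Sigma^1_2$ set; see [9, Chapter 25].

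(b) From an inaccessible cardinal, R. M. Solovay [16] constructed a model of ZFC in which all projective sets are measurable. S. Shelah [15] proved that if all $\mathbf\Sigma^1_3$ sets are measurable, then $\aleph_1$ is inaccessible in the constructible universe. □

The proof of Theorem 6.2 applies unchanged to every pair $(Y,K)$ satisfying (2.1) with $\operatorname{int}K=\emptyset$.
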